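# Equilibrium joining and reneging in a queue with general observable and unobservable periods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dimitrakopoulos, Economou and Leonardos studied an M/M/1 queue that alternates between observable and unobservable periods. For exponential periods, they found a unique equilibrium among strategies in which customers renege only after seeing their position, and they left constant periods open. We allow general periods and reneging at any time. Suppose first that customers know the past switching times. If the unobservable periods have increasing failure rate (IFR) and the observable periods do not shrink to zero in the remote past, we prove that the equilibrium exists and is unique among all time-dependent joining and reneging strategies. For constant periods, it is periodic and is approached from every initial state. Suppose next that customers know only the current mode. Then an equilibrium exists for every stationary ergodic alternation with finite second moments. It is unique if reneging requires seeing one's position, or if the unobservable periods are exponential and independent of the past. Finally, for i.i.d. unobservable periods with finite variance, an equilibrium in which uninformed customers never choose to renege exists for all parameter values exactly when the distribution is IFR in the first setting, and exactly when it is exponential in the second.

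**Keywords:** Queueing games; Alternating information structure; Reneging; Periodic equilibrium

## 1 Introduction

The economic analysis of queues starts from two models. In that of Naor [15], an arriving customer sees the queue before deciding whether to join. In that of Edelson and Hildebrand [6], she does not. The book of Hassin and Haviv [8] presents the theory that grew from them.

Dimitrakopoulos, Economou and Leonardos [5] connected the two models by letting the system switch between an observable and an unobservable mode after exponential times. Their main theorem [5, Theorem 4.1] gives a unique equilibrium. It consists of a joining threshold, a reneging threshold and a joining probability for the unobservable mode. In this paper, we extend that theorem to general period lengths and to a larger strategy space.

### 1.1 Motivation, objectives and contribution

Two questions motivate our work. The first is posed in [5, Section 6]: what happens when the periods have constant lengths, as in a day-night cycle? A customer with a watch then knows how long the queue has been hidden and when it will reappear. The joining probability becomes a function of time, which must be consistent with the congestion inherited from earlier cycles. Uniqueness no longer follows from the monotonicity of a function of one variable.

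The second question concerns *blind reneging*, by which we mean leaving before one has seen one's position. In [5], this is excluded by an appeal to the exponential distribution. However, an uninformed customer revises her belief about her position as she waits, so the exclusion needs a proof. We call the game *full* when blind reneging is allowed and *restricted* when it is not.

We consider *timed* customers, who know the past switching times, and *untimed* customers, who know only the current mode, as in [5]. Under the moment and recurrence conditions of Section 2, our results are the following.

- For timed customers, the restricted game has a unique equilibrium for arbitrary period lengths. If the unobservable periods are IFR, this is also the unique equilibrium of the full game (Theorem 4.1). Constant periods and irregular published timetables are special cases.
- For untimed customers and any stationary ergodic alternation, the restricted game has a unique equilibrium and the full game has at least one. If the unobservable periods are exponential and independent of the past, the two games have the same unique equilibrium (Theorem 4.2). In particular, the conclusion of [5] holds in the full game.
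- The IFR and exponential conditions are sharp. For every other distribution of i.i.d. unobservable periods, there are parameters for which blind reneging is a profitable deviation from the restricted equilibrium (Theorem 5.1).

The proofs use two tools. The first is a distance between queue-length distributions, which measures how much Poisson traffic each needs in order to dominate the other. Equilibrium play in the restricted game never increases this distance, and observable periods decrease it. The second is a pair of relations between the continuation value of a customer and that of the customer just ahead of her. They hold whatever reneging rules the others use.

### 1.2 Literature review

The closest work is [5], from which we take the model and the behavior of informed customers. Our formula (3.1) extends its Theorem 3.1, and the coupling in the proof of Theorem 4.2(i) is that of its Proposition 4.1. As explained there, the model has as limits the periodic announcement model of Burnetas, Economou and Vasiliadis [2] and the model with informed and uninformed customers of Hu, Li and Wang [11]. Avrachenkov and Yechiali [1] study joining decisions, without reneging, when a two-phase Markovian environment changes the arrival and service rates rather than the information.

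Haviv, Kella and Kerner [9] computed time-dependent joining probabilities in a loss system with a known initial state. Related transient equilibria arise in the arrival-timing games surveyed by Haviv and Ravner [10]. In our model, the initial distribution of each period is itself an outcome of the game.

Mandelbaum and Shimkin [14] studied abandonment from stationary invisible queues through the monotonicity of the hazard rate of the waiting time. Che and Tercieux [3] showed that, under a regularity condition and a cutoff entry policy, beliefs improve with waiting in a first-come-first-served (FCFS) queue. These results concern a steady state without disclosures of positions. Section 5 shows that disclosures can make waiting bad news.

We also borrow two general ideas. One is the construction of a queue from the remote past, due to Loynes [13]. The other is the link between order preservation and non-expansiveness, as in Crandall and Tartar [4].

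Section 2 defines the games and Section 3 computes the customer benefit. Section 4 proves the equilibrium theorems, Section 5 proves their sharpness and Section 6 concludes. Two compactness arguments are given in Appendix A.

## 2 Model and strategies

Customers arrive at an FCFS M/M/1 queue with arrival rate $\lambda$ and service rate $\mu$. Service is worth $R$, and time in the system costs $C$ per unit. There is an entrance fee $f_e$, a service fee $f_s$ and a finite refund $r$ for reneging. As in [5], we assume $R>f_e+f_s+C/\mu$ and $r\le f_e$.

We measure time in units of $1/\mu$ and money in units of $C/\mu$, and set
$$v=\frac{\mu(R-f_s-r)}{C},\qquad \kappa=\frac{\mu(f_e-r)}{C}.$$
Thus $\kappa\ge0$ and $v-\kappa>1$. The *gross payoff* of a joining customer is $v\mathbf 1\{\text{served}\}$ minus her time in the system. Her net benefit is the gross payoff minus $\kappa$, and balking yields $0$. Services are generated by a unit-rate Poisson process $M$. Each of its points, called a *service point*, removes the first customer if there is one.

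Cycle $i\in\mathbb Z$ consists of an unobservable period of length $X_i>0$, followed by an observable period of length $Y_i>0$. The alternation is independent of the arrival process and of $M$. All positions are disclosed when an observable period begins.

Informed customers behave as derived in [5, Section 2], with ties broken in favor of joining and staying. An arrival in the observable mode joins if her position would be at most $n_e=\lfloor v-\kappa\rfloor$. At a disclosure, the customers in positions up to $n_s=\lfloor v\rfloor$ stay and the others leave. An informed customer who joins or stays remains until served. A disclosed position $m$ is therefore worth $(v-m)^+$. An uninformed customer learns nothing, not even whether her service has begun, until she is served or the period ends.

We record two facts about observable periods.

- **(O1)** The queue-length distribution $\nu$ at the end of such a period is supported on $\{0,\dots,n_s\}$ and has $\nu(1)>0$.
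- **(O2)** Fix $Y_*>0$ and consider a period of length at least $Y_*$. With a probability $\varepsilon\in(0,1)$ depending only on $\lambda,n_s,Y_*$, its last $Y_*$ time units contain no arrival and at least $n_s$ service points. This event empties the system, whatever its earlier state.

All equilibria below are symmetric, and strategies that agree almost everywhere are identified.

**Timed customers.** When cycle $i$ begins, the earlier lengths are public, and so is the *forecast* $F_i$. This is the conditional distribution of $X_i$ given the public information, and we assume that it has finite mean. No further news arrives during the period, and an arriving customer knows its age $s$. For a published timetable, $F_i$ is a point mass. For an alternating renewal process, $F_i$ is a fixed distribution.

Consider one period, with length $X\sim F$ and initial queue-length distribution $\nu$. Write $\bar F=1-F$ and $\bar x=\sup\{t:\bar F(t)>0\}$. A customer arriving at age $s<\bar x$ either balks or joins with a *deadline* $\tau\in(s,\bar x)\cup\{\infty\}$. She leaves just after age $\tau$ if she is still unserved and uninformed. Since she receives no other information, deadlines describe all her reneging rules.

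A *plan* consists of a measurable joining probability $q(s)$ and a kernel $G(s,d\tau)$ of deadlines. It is *patient* if almost all joining customers choose $\tau=\infty$, which is the only deadline allowed in the restricted game. Let $B_s(\tau)$ be the expected gross payoff from joining at age $s$ with deadline $\tau$, and put $B_s(s)=0$. A plan is a *local equilibrium* for $(\nu,F)$ if, for almost every $s$, it uses only actions that maximize the expected net benefit against it.

Fix a history $(F_i,X_i,Y_i)_{i\in\mathbb Z}$. An *equilibrium* is a sequence of distributions $\nu_i$ and plans with two properties. Plan $i$ is a local equilibrium for $(\nu_i,F_i)$, and running cycle $i$ from $\nu_i$ under that plan produces $\nu_{i+1}$. We assume that, for some $Y_*>0$,
$$Y_i\ge Y_*\quad\text{for infinitely many } i<0.\tag{2.1}$$

We call $F$ *IFR* if $\log\bar F$ is concave on $[0,\bar x)$. In that case $\bar F(t)=\exp(-\int_0^th)$ for $t<\bar x$, with a non-decreasing, left-continuous hazard rate $h$. An atom at $\bar x$ is allowed, so constant lengths are IFR with $h=0$.

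**Untimed customers.** Here $(X_i,Y_i)$ is stationary and ergodic, with $E[X_0^2]<\infty$ and $E[Y_0]<\infty$. A strategy consists of one joining probability $q$ and a distribution for the *patience* $z\in(0,\infty]$, the longest time for which the customer will wait uninformed. Only $z=\infty$ is allowed in the restricted game.

For small $Y_*$, the event in (O2) almost surely occurs infinitely often in the past. Hence every strategy defines a unique stationary queue. In this queue, the expected gross payoff of patience $z$ is
$$\bar B(z)=\frac1{E[X_0]}\,E\int_0^{X_0}\big(\text{gross payoff from joining at age $s$ with patience $z$}\big)\,ds.\tag{2.2}$$
A strategy is an equilibrium if it uses only actions that are optimal against it.

## 3 Customer expected net benefit

Fix one unobservable period, with forecast $F$ and with $\nu$ supported on $\{0,\dots,n_s\}$. We begin with the case where nobody reneges blindly. Let $U(m;x)$ be the expected gross payoff of a customer in position $m$ when the disclosure is $x$ time units away. Position $0$ means that she has been served. Put
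$$u(m,t)=E[U(m;X-t)\mid X>t],\qquad \Delta(m,t)=u(m,t)-u(m+1,t).$$

**Theorem 3.1.** *With $M_x$ a Poisson variable of mean $x$,*
$$U(m;x)=v-m+E(m-v-M_x)^+.\tag{3.1}$$
*Consequently $u(m,t)=v-m$ for $m\le n_s$, and*
$$0<\Delta(m,t)\le1,\qquad \max\{v-m,\,-E[X-t\mid X>t]\}\le u(m,t)\le v.$$
*If $F$ is IFR, then $u$ is non-decreasing in $t$. For $m\ge1$ and $0<t<\bar x$, its left derivative satisfies*
$$\partial_tu(m,t)=1-u(m-1,t)+(1+h(t))u(m,t)-h(t)(v-m)^+\ \ge0.\tag{3.2}$$

*Proof.* The position at the disclosure is $W=(m-M_x)^+$. By optional stopping, the expected time until service or disclosure is $E\min(M_x,m)=m-E[W]$. Thus $U(m;x)=E[(v-W)^++W]-m$, which is (3.1).

Let $K_t$ be the number of service points in $(t,X]$, given $X>t$. Then
$$u(m,t)=v-m+E(m-v-K_t)^+,\qquad \Delta(m,t)=E\min\{1,(v-m+K_t)^+\}.$$
Since $K_t$ is unbounded, $\Delta>0$. The bounds on $u$ follow from these formulas and $E[K_t]=E[X-t\mid X>t]$.

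If $F$ is IFR, then $K_t$ decreases stochastically in $t$, so $u$ is non-decreasing in $t$. Conditioning on the first service point or disclosure gives, for $t<t'<\bar x$,
$$e^{-t}\bar F(t)u(m,t)=\int_t^{t'}e^{-\xi}\bar F(\xi)\big[u(m-1,\xi)-1+h(\xi)(v-m)^+\big]d\xi+e^{-t'}\bar F(t')u(m,t').$$
Differentiating from the left yields (3.2). ∎

In particular, $u$ is bounded, uniformly in $m$, on compact subsets of $[0,\bar x)$. This justifies the interchanges of sums and integrals below.

Now let the others use an arbitrary plan. Since $X$ is independent of arrivals and services, we may run the queue under this plan at all ages $t<\bar x$ and stop it at $X$ afterwards. Let $Q_s(t)$ be the position at age $t$ of a tagged customer who joins at age $s$ and does not renege. Customers whose deadline is exactly $t$ are counted as present at $t$. Then $p_m(s,t)=\Pr[Q_s(t)=m]$ is left-continuous in $t$, in total variation. Define
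$$w(s,t)=\sum_{m\ge1}p_m(s,t)\,u(m,t),\qquad y(s,t)=\sum_{m\ge1}p_{m+1}(s,t)\,u(m,t).$$
Thus $w$ values the position of the tagged customer, and $y$ values the position just ahead of her. Finally, let $a(s,t)=\lambda q(s)G(s,[t,\infty])$.

**Theorem 3.2.** *For every plan and $0\le s\le t<\bar x$,*
$$B_s(\infty)-B_s(t)\ge\frac{\bar F(t)}{\bar F(s)}\,w(s,t),\tag{3.3}$$
*with equality if the plan is patient on $[0,s]$. Moreover,*
$$y(s,t)=y(0,t)+\int_0^sa(\sigma,t)\big[w(\sigma,t)-y(\sigma,t)\big]d\sigma,\qquad y(0,t)\ge\nu(1)(v-1)e^{-t}.\tag{3.4}$$
*If $F$ is IFR, then for $s\le t_0\le t$,*
$$w(s,t)\ge e^{-(t-t_0)}w(s,t_0)+\int_{t_0}^te^{-(t-\xi)}y(s,\xi)\,d\xi,\tag{3.5}$$
*and there is a left-continuous function $\varphi(s,\cdot)$ on $(s,\bar x)$ such that*
$$\bar F(s)B_s(t)=\int_s^t\bar F(\xi)\varphi(s,\xi)\,d\xi,\qquad \varphi(s,\xi)\le(1+h(\xi))w(s,\xi)-y(s,\xi).\tag{3.6}$$

*Proof.* The deadlines $t$ and $\infty$ give different payoffs only if the customer is present and uninformed at age $t$. By staying, she then gains $(v-W)^+$ minus the further time until service or disclosure, where $W$ is her position at the disclosure. Along each path of $M$, reneging ahead of her can only reduce both $W$ and this time. Without such reneging, her conditional expected gain is $u(Q_s(t),t)$. This proves (3.3).

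For (3.4), we use the Mecke equation [12, Theorem 4.1]. It states that a Poisson process $\Xi$ with intensity measure $\gamma$ satisfies $E\sum_{x\in\Xi}f(x,\Xi)=\int E f(x,\Xi\cup\{x\})\,\gamma(dx)$ for measurable $f\ge0$. We apply it to the pairs of joining times and deadlines.

Let $m\ge1$. We have $Q_s(t)>m$ exactly when position $m$ is held at age $t$ by an initial customer, or by one who joined before $s$ with deadline at least $t$. Hence
$$\Pr[Q_s(t)>m]=\Pr[Q_0(t)>m]+\int_0^sa(\sigma,t)\,p_m(\sigma,t)\,d\sigma.$$
Subtract the same identity for $m+1$, multiply by $u(m,t)$ and sum over $m$. This gives the equation in (3.4). In $y(0,t)$, only terms with $m\le n_s$ appear, and they are non-negative. The term $m=1$ is at least $\nu(1)e^{-t}(v-1)$.

For (3.5), condition on the last service point in $(t_0,t]$. With probability $e^{-(t-t_0)}$ there is none. The customer is then present at $t$ exactly when she was present at $t_0$, and $Q_s(t)\le Q_s(t_0)$. Otherwise the last point $\xi$ has density $e^{-(t-\xi)}$. She is then present at $t$ exactly when her position just before $\xi$ was some $m+1\ge2$, in which case $Q_s(t)\le m$. Now use that $u$ decreases in $m$ and is non-decreasing in $t$.

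Finally, a waiting customer pays at rate $1$ and is served at rate $1$ when she is first. The disclosure occurs at rate $h$. So the first part of (3.6) holds with
$$\varphi(s,\xi)=\sum_{m\ge1}p_m(s,\xi)\big[v\mathbf 1\{m=1\}-1+h(\xi)(v-m)^+\big].$$
By (3.2) and $u(0,\xi)=v$, the bracket is at most $(1+h(\xi))u(m,\xi)-u(m-1,\xi)\mathbf 1\{m\ge2\}$. Summing gives the second part. ∎

## 4 Monotonicity properties and equilibrium behavior

For a patient plan, let $N(s)$ be the queue length at age $s$, let $\pi(s)=(\pi_n(s))_{n\ge0}$ be its distribution, and put $\Lambda(s)=\lambda\int_0^sq$. The expected net benefit of joining at age $s$ with $\tau=\infty$ is
$$H(s)=E[u(N(s)+1,s)]-\kappa=w(s,s)-\kappa.$$
The plan is a local equilibrium of the restricted game exactly when
$$q=1\ \text{ a.e. on }\{H>0\},\qquad q=0\ \text{ a.e. on }\{H<0\}.\tag{4.1}$$

Write $\mathrm{Po}(c)$ for the Poisson distribution with mean $c$, $*$ for convolution and $\le_{st}$ for the usual stochastic order. Define
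$$\rho(\nu,\nu')=\min\{c\ge0:\ \nu\le_{st}\nu'*\mathrm{Po}(c)\},\qquad d(\nu,\nu')=\rho(\nu,\nu')+\rho(\nu',\nu),$$
with $\min\emptyset=\infty$. The stochastic order is closed under weak limits, so the minimum is attained and $d$ is lower semicontinuous. Adding a $\mathrm{Po}(c)$ variable changes each tail probability by at most $c$. Hence the tail probabilities of $\nu$ and $\nu'$ differ by at most $d(\nu,\nu')$.

Our first proposition expresses that recent arrivals cause more congestion than earlier ones.

**Proposition 4.1.** *Consider two patient plans with initial distributions $\nu^1\le_{st}\nu^2*\mathrm{Po}(c)$, and put $D=\Lambda^1-\Lambda^2$. Suppose that*
$$b\ge c+D(t)\qquad\text{and}\qquad b\ge D(t)-D(s)\quad\text{for all }s\in[0,t].$$
*Then $\pi^1(t)\le_{st}\pi^2(t)*\mathrm{Po}(b)$. If $b>c+D(t)$, these two distributions are distinct.*

*Proof.* Put $\ell_j(s)=\Lambda^j(t)-\Lambda^j(s)$. The hypotheses say that
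$$\ell_1(0)+c\le b+\ell_2(0),\qquad \ell_1(s)\le b+\ell_2(s).$$
Let $\Pi$ be a unit-rate Poisson process independent of $M$. Generate the numbers of customers who join in $[s,t]$ backwards from $t$, by
$$A_1(s)=\Pi(\ell_1(s)),\qquad A_2(s)=\Pi(b+\ell_2(s))-\Pi(b).$$
Take $N^2(0)\sim\nu^2$ independent of $(\Pi,M)$, and let $Z=\Pi(\ell_1(0)+c)-\Pi(\ell_1(0))$. Using $N^2(0)+Z$ and an independent uniform variable, construct $N^1(0)\sim\nu^1$ with $N^1(0)\le N^2(0)+Z$. Then $N^1(0)$ is independent of $(A_1,M)$, so both systems have the correct law.

The reflection formula for the queue length reads
$$N^j(t)=\max\Big\{N^j(0)+A_j(0)-M[0,t],\ \max_{0\le s\le t}\big(A_j(s)-M[s,t]\big)\Big\}.$$
Each term for system 1 is at most $\Pi(b)$ plus the corresponding term for system 2. Thus $N^1(t)\le N^2(t)+\Pi(b)$, and $\Pi(b)$ is independent of $N^2(t)$.

Suppose that $b>c+D(t)$. With positive probability, $M[0,t]=0$ and $\Pi$ has a point in $(\ell_1(0)+c,\ b+\ell_2(0)]$. On this event the inequality is strict. ∎

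**Proposition 4.2.** *For each $(\nu,F)$, the restricted game has exactly one local equilibrium. The local equilibria for $(\nu^1,F)$ and $(\nu^2,F)$ satisfy*
$$d(\pi^1(t),\pi^2(t))\le d(\nu^1,\nu^2)\qquad\text{for every finite }t\le\bar x.$$

*Proof.* Existence is proved in Appendix A.1. Let $c=\rho(\nu^1,\nu^2)$ and $c'=\rho(\nu^2,\nu^1)$, which we may assume finite. We claim that
$$-c\le D(t)\le c'\qquad\text{for all }t.\tag{4.2}$$
The running minimum $D_*(t)=\min_{s\le t}D(s)$ is Lipschitz and starts at $0$. Almost everywhere, its derivative is $D'$ on $\{D=D_*\}$ and $0$ elsewhere. If the lower bound in (4.2) fails, there is therefore a set of positive measure on which
$$D(t)=D_*(t)<-c\qquad\text{and}\qquad q^1(t)<q^2(t).$$
At these ages, Proposition 4.1 applies in its strict form with $b=0$. Since $u$ is strictly decreasing in the position, $H^1(t)>H^2(t)$. On the other hand, $q^1(t)<1$ and $q^2(t)>0$, so (4.1) gives $H^1(t)\le0\le H^2(t)$ at almost all of these ages. This contradiction proves the lower bound, and the upper bound follows by symmetry.

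If $\nu^1=\nu^2$, then (4.2) gives $D=0$, which proves uniqueness. In general, (4.2) allows the choice $b=c+D(t)$ in Proposition 4.1. Hence $\rho(\pi^1(t),\pi^2(t))\le c+D(t)$. Symmetrically, $\rho(\pi^2(t),\pi^1(t))\le c'-D(t)$. Adding the two bounds completes the proof. ∎

Let $\chi(c)=\Pr[\mathrm{Po}(c)\ge n_s]$. This function increases strictly from $0$ to $1$, with derivative at most $1$. With $\varepsilon$ as in (O2), define
$$\eta_1=2\chi^{-1}(1-\varepsilon),\qquad \eta_{k+1}=\eta_k-\varepsilon\chi(\eta_k/2).$$
This sequence is positive and decreasing. Its limit $\eta$ satisfies $\chi(\eta/2)=0$, so $\eta_k\downarrow0$.

**Proposition 4.3.** *Let two queue-length distributions be at distance $d$ just before a disclosure. At the end of the ensuing observable period, their distance is at most $d$. If the period has length at least $Y_*$, their distance is at most $\min\{\eta_1,\ d-\varepsilon\chi(d/2)\}$.*

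*Proof.* The period acts on the queue length by a random map $\Theta$, which is a composition of the maps
$$n\mapsto\min(n,n_s),\qquad n\mapsto n+\mathbf 1\{n<n_e\},\qquad n\mapsto(n-1)^+.$$
Each of these is non-decreasing and 1-Lipschitz, and hence so is $\Theta$. Couple the two queue lengths, independently of $\Theta$, so that $N^1\le N^2+Z$, where $Z\sim\mathrm{Po}(c)$ is independent of $N^2$. Then $\Theta(N^1)\le\Theta(N^2)+Z$. Thus $\rho$ does not increase in either direction.

Now suppose that the length is at least $Y_*$. On the event in (O2) we have $\Theta\equiv0$. Intersecting this event with $\{Z\ge n_s\}$ gives, for $0\le j<n_s$,
$$\Pr[\Theta(N^1)>j]\le\Pr[\Theta(N^2)+Z>j]-\varepsilon\chi(c).$$
For $j\ge n_s$, the left side vanishes. Lowering the mean of $Z$ by $\varepsilon\chi(c)\le c$ lowers each tail probability by at most $\varepsilon\chi(c)$. Hence the new value of $\rho$ is at most $c-\varepsilon\chi(c)$. This holds in both directions, and in one of them $c\ge d/2$. The new distance is therefore at most $d-\varepsilon\chi(d/2)$.

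Finally, for $j<n_s$ we have $\Pr[\Theta(N^1)>j]\le1-\varepsilon=\chi(\eta_1/2)$. So $\Theta(N^1)\le_{st}\mathrm{Po}(\eta_1/2)$, and likewise for $\Theta(N^2)$. This gives the bound $\eta_1$, even when $d=\infty$. ∎

The next two propositions deal with blind reneging.

**Proposition 4.4.** *If $F$ is IFR and $\nu$ satisfies (O1), then the full and the restricted games have the same local equilibria for $(\nu,F)$.*

*Proof.* The first two steps apply to any plan. We write $x^-=\max(-x,0)$.

*Step 1: if $y(s,\tau)>0$, the finite deadline $\tau$ is not optimal at age $s$.* Suppose that it is optimal. Then $w(s,\tau)\le0$ by (3.3), so $\varphi(s,\tau)<0$ by (3.6). By left-continuity, $\varphi(s,\cdot)$ is negative on an interval ending at $\tau$. A slightly earlier deadline is then strictly better, a contradiction.

*Step 2: a criterion for $y>0$.* Consider the continuous decreasing function
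$$\Gamma(s)=\nu(1)(v-1)e^{-\lambda s}-\lambda\int_0^sq(\sigma)e^{\sigma}w(\sigma,\sigma)^-\,d\sigma.$$
We claim that $\Gamma(s_1)>0$ implies $y(s,t)>0$ whenever $s\le s_1$ and $s\le t<\bar x$. Solving the linear equation (3.4) and using $0\le a(\sigma,t)\le\lambda q(\sigma)$ gives
$$y(s,t)\ge e^{-\lambda s}y(0,t)-\lambda\int_0^sq(\sigma)w(\sigma,t)^-\,d\sigma.$$
Put $\hat y(s,t)=e^ty(s,t)$, and bound $w(\sigma,t)^-$ by (3.5) with $t_0=\sigma$. This yields
$$\hat y(s,t)\ge\Gamma(s)-\lambda\int_0^s\!\!\int_\sigma^t\hat y(\sigma,\xi)^-\,d\xi\,d\sigma.$$
Fix $t_1<\bar x$. On the region $s\le s_1$, $s\le t\le t_1$, the function $\hat y^-$ is bounded by some constant $L$. Iterating the last inequality gives $\hat y(s,t)^-\le L(\lambda t_1s)^k/k!$ for every $k$. Hence $\hat y^-=0$ on the region, and so $\hat y(s,t)\ge\Gamma(s)>0$.

*Step 3: every local equilibrium of the full game is patient.* Let $s^*$ be the supremum of the ages $s$ for which the plan is patient on $[0,s]$, and suppose that $s^*<\bar x$. For almost every $\sigma<s^*$ with $q(\sigma)>0$, equality in (3.3) and the optimality of joining give
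$$w(\sigma,\sigma)=B_\sigma(\infty)\ge\kappa\ge0.$$
Thus $\Gamma(s^*)>0$, and by continuity $\Gamma(s_1)>0$ for some $s_1>s^*$. By Steps 1 and 2, no finite deadline is optimal at any age $s\le s_1$. This contradicts the definition of $s^*$. The plan is therefore patient, and so it is a local equilibrium of the restricted game.

*Step 4: the converse.* In a local equilibrium of the restricted game, $w(\sigma,\sigma)\ge0$ almost everywhere on $\{q>0\}$. Hence $\Gamma>0$ everywhere, and $y>0$ by Step 2. By (3.5), $w(s,\tau)\ge e^{-(\tau-s)}w(s,s)$. Equality in (3.3) now gives
$$B_s(\tau)\le\Big(1-e^{-(\tau-s)}\frac{\bar F(\tau)}{\bar F(s)}\Big)B_s(\infty)\le\max\{0,B_s(\infty)\}.$$
Since $\kappa\ge0$, no finite deadline is a profitable deviation. ∎

**Proposition 4.5.** *Let customers be untimed, and let $X_0$ be exponential with rate $\theta$ and independent of the earlier cycles. Against every strategy of the full game,*
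$$\bar B(z)<\max\{0,\bar B(\infty)\}\qquad\text{for }0<z<\infty.$$

*Proof.* The initial queue length is independent of $X_0$, and its stationary distribution $\nu$ satisfies (O1). Theorem 3.2 therefore applies with $h=\theta$. Here $a(\sigma,t)=a(t-\sigma)$, where $a(\xi)=\lambda q\Pr[\text{patience}\ge\xi]$. For $f\in\{w,y,\varphi\}$, put
$$\bar f(z)=\int_0^\infty\theta e^{-\theta(s+z)}f(s,s+z)\,ds.$$
Since $u$ is bounded, these functions are $O(e^{-\theta z})$. Integrating (3.3) and (3.6) gives
$$\bar B(z)=\int_0^z\bar\varphi,\qquad \bar B(\infty)-\bar B(z)\ge\bar w(z),\qquad \bar\varphi\le(1+\theta)\bar w-\bar y,\tag{4.3}$$
where $\bar\varphi$ is left-continuous. Integrating (3.5) gives, for $z\ge z_0$,
$$\bar w(z)\ge e^{-(1+\theta)(z-z_0)}\bar w(z_0)+\int_{z_0}^ze^{-(1+\theta)(z-\xi)}\bar y(\xi)\,d\xi.\tag{4.4}$$
Put $S(\xi)=\theta e^{-\theta\xi}y(0,\xi)>0$. Integrating (3.4), with the substitution $\xi=t-\sigma$, gives $\bar y(z)=\int_z^\infty[S+a(\bar w-\bar y)]$. Thus $\bar y$ is continuous and vanishes at infinity. Solving this linear equation, we obtain
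$$\bar y(z)=\int_z^\infty e^{-\int_z^\xi a}\,\big[S(\xi)+a(\xi)\bar w(\xi)\big]d\xi.\tag{4.5}$$

The function $\bar B$ is continuous on $[0,\infty]$, with $\bar B(0)=0$. If the assertion fails, $\bar B$ has a maximizer $z_0\in(0,\infty)$. Then $\bar w(z_0)\le0$ and $\bar\varphi(z_0)\ge0$, so (4.3) gives $\bar y(z_0)\le\bar w(z_0)\le0$. Consequently $\bar y$ attains a minimum $y_{\min}\le0$ on $[z_0,\infty)$, and $\bar w(z_0)\ge y_{\min}$.

By (4.4), $\bar w\ge y_{\min}$ on $[z_0,\infty)$. In (4.5), the weights multiplying $\bar w$ have total mass at most $1$, and $S>0$. Hence $\bar y>y_{\min}$ throughout $[z_0,\infty)$, a contradiction. ∎

We can now state the two main theorems.

**Theorem 4.1.** *Let customers be timed. Consider any history that satisfies (2.1) and whose forecasts have finite means.*

*(i) The restricted game has exactly one equilibrium. Its distribution $\nu_i$ depends only on the cycles before $i$.*

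*(ii) Suppose that the system is instead started at a disclosure, from an arbitrary queue-length distribution. The restricted game again has exactly one equilibrium. Once $k\ge1$ observable periods of length at least $Y_*$ have been completed, its distributions $\nu_i'$ satisfy $d(\nu_i',\nu_i)\le\eta_k$.*

*(iii) If every forecast is IFR, then (i) and (ii) hold for the full game, with the same equilibria. In each period and for almost every age $s$, the equilibrium joining probability is*
$$q_e(s)=\begin{cases}0&\text{if }H(s)<0,\\[3pt] \dfrac{1-\pi_0(s)-h(s)\big(E(v-N(s)-1)^+-\kappa\big)}{\lambda\,E[\Delta(N(s)+1,s)]}&\text{if }H(s)=0,\\[9pt] 1&\text{if }H(s)>0.\end{cases}\tag{4.6}$$

*Proof.* Let $\Psi_i(\nu)$ be the distribution at the end of cycle $i$ when the cycle starts from $\nu$ and the local equilibrium of Proposition 4.2 is played. The equilibria of the restricted game correspond to the solutions of $\nu_{i+1}=\Psi_i(\nu_i)$.

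The map $d\mapsto d-\varepsilon\chi(d/2)$ is increasing. By Propositions 4.2 and 4.3, two solutions are therefore within distance $\eta_k$ once both have passed through $k$ observable periods of length at least $Y_*$. Together with (2.1), this gives uniqueness in (i). It also gives the bound in (ii), where the equilibrium is determined by forward recursion.

For existence, start cycle $-n$ with an empty system and call the resulting distributions $\nu_i^n$. Let $k(n)$ count the indices $j\in[-n,i)$ with $Y_j\ge Y_*$, so that $k(n)\to\infty$. For large $n$ and all $n'>n$, we have $d(\nu_i^n,\nu_i^{n'})\le\eta_{k(n)}$. Hence $\nu_i^n$ converges to a distribution $\nu_i$ that depends only on the earlier cycles. By lower semicontinuity, $d(\nu_i^n,\nu_i)\le\eta_{k(n)}$. It follows that $d(\nu_{i+1}^n,\Psi_i(\nu_i))\le\eta_{k(n)}$, and so $\nu_{i+1}=\Psi_i(\nu_i)$. The dependence on the history is measurable by Appendix A.1.

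In either game, every $\nu_i$ satisfies (O1). Proposition 4.4 thus gives the first assertion of (iii). For (4.6), note that $H$ is locally Lipschitz. The forward equations of the queue give, almost everywhere,
$$H'(s)=E[\partial_su(N(s)+1,s)]-\lambda q(s)E[\Delta(N(s)+1,s)]+E\big[\Delta(N(s),s)\mathbf 1\{N(s)\ge1\}\big].$$
Substituting (3.2) and $\Delta(0,s)=1$, we obtain
$$H'(s)=1-\pi_0(s)-h(s)\big(E(v-N(s)-1)^+-\kappa-H(s)\big)-\lambda q(s)E[\Delta(N(s)+1,s)].$$
Since $H'=0$ almost everywhere on $\{H=0\}$, the middle case of (4.6) follows. The other two cases are (4.1). ∎

**Corollary 4.1.** *If both periods have constant lengths and customers are timed, the full game has exactly one equilibrium. It is the same in every cycle, involves no blind reneging and satisfies (4.6) with $h=0$. It is approached from every initial distribution, in the sense of Theorem 4.1(ii).*

*Proof.* Point masses are IFR. Shifting the equilibrium by one cycle gives another equilibrium, so uniqueness implies periodicity. ∎

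For untimed customers, let $N_q(s)$ be the stationary queue length at age $s$ of cycle $0$, when customers join with probability $q$ and have infinite patience. The expected net benefit of joining with infinite patience is
$$\mathcal U(q)=\frac1{E[X_0]}\,E\int_0^{X_0}U(N_q(s)+1;X_0-s)\,ds-\kappa.$$

**Theorem 4.2.** *Let customers be untimed, and let the alternation be stationary and ergodic with $E[X_0^2]<\infty$ and $E[Y_0]<\infty$.*

*(i) The restricted game has exactly one equilibrium. Its joining probability is $0$ if $\mathcal U(0)\le0$, is $1$ if $\mathcal U(1)\ge0$, and is the unique root of $\mathcal U$ otherwise.*

*(ii) The full game has at least one equilibrium.*

*(iii) If $X_0$ is exponential and independent of the earlier cycles, the strategy in (i) is the unique equilibrium of the full game.*

*Proof.* Give each arrival an independent uniform mark, and let an uninformed arrival join when her mark is at most $q$. All transitions are monotone, so $N_q(s)\le N_{q'}(s)$ for $q<q'$. The inequality is strict if $(0,s)$ contains no service point and contains an arrival with mark in $(q,q']$. By (3.1), $U(m;x)$ is strictly decreasing in $m$ for $x>0$. Hence $\mathcal U$ is strictly decreasing.

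Only finitely many customers have arrived since the last event of the type in (O2). Thus $N_{q'}(s)\to N_q(s)$ almost surely as $q'\to q$. Since $|U(m;x)|\le v+x$ and $E[X_0^2]<\infty$, dominated convergence shows that $\mathcal U$ is continuous. A probability $q$ is an equilibrium exactly when $q>0$ implies $\mathcal U(q)\ge0$ and $q<1$ implies $\mathcal U(q)\le0$. This proves (i).

Part (ii) is proved in Appendix A.2. For (iii), Proposition 4.5 and $\kappa\ge0$ show that, against any strategy, a finite patience is strictly worse than the better of balking and infinite patience. So the two games have the same equilibria. ∎

For a finite refund, Theorem 4.1 of [5] is the case of Theorem 4.2(i) in which all periods are independent and exponential. Part (iii) supplies the exclusion of blind reneging, and it allows general observable periods.

## 5 Effects of the distribution of the unobservable periods

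We now show that the distributional conditions in the two main theorems cannot be weakened if blind reneging is to be excluded. Let the $X_i$ be i.i.d. with a distribution $F$, given in the original time units, and let the $Y_i$ equal a constant $Y$. By the *parameters* we mean $\lambda,\mu,R,C,f_e,f_s,r$ and $Y$.

**Theorem 5.1.**

*(i) Let customers be timed and let $F$ have finite mean. The full game has an equilibrium without blind reneging for all parameter values if and only if $F$ is IFR.*

*(ii) Let customers be untimed and let $F$ have finite variance. The full game has an equilibrium without blind reneging for all parameter values if and only if $F$ is exponential.*

*Proof.* Sufficiency follows from Theorems 4.1 and 4.2. An equilibrium without blind reneging is an equilibrium of the restricted game. For necessity, it therefore suffices to find a profitable deviation from the latter. We take $\kappa=0$ and $v=1+\delta$ with $0<\delta<1$, so that $n_e=n_s=1$.

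*Part (i).* For $s<\bar x$, put
$$g_\mu(s)=E[1-e^{-\mu(X-s)}\mid X>s],\qquad J_\mu(s)=\int_s^\infty e^{-\mu\xi}\bar F(\xi)\,d\xi.$$
Then $(\log J_\mu)'=-\mu/g_\mu$ almost everywhere. Suppose that $g_\mu$ is non-increasing for every $\mu$. Then each function $\mu e^{\mu s}J_\mu(s)$ is log-concave. These functions converge to $\bar F(s)$ as $\mu\to\infty$, so $F$ is IFR.

If $F$ is not IFR, we can therefore choose $\mu$ and $s<t<\bar x$ with $g_\mu(s)<g_\mu(t)$. Rescale time so that $\mu=1$, and drop the subscript. By Theorem 3.1,
$$u(1,\cdot)=\delta,\qquad u(2,\cdot)=-(1-\delta)g(\cdot),\qquad -n\le u(n+1,\cdot)<0\quad(n\ge1).$$
Start the period from the Bernoulli distribution $\nu^\circ$ with mean $\lambda/(1+\lambda)$. As $\lambda\to0$, uniformly over patient plans,
$$E[N(s)]=O(\lambda),\qquad E\big[N(s)\mathbf 1\{N(s)\ge2\}\big]=O(\lambda^2),\qquad \pi_1(s)\ge\frac{\lambda}{1+\lambda}e^{-(1+\lambda)s}.$$

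Consider the restricted local equilibrium for a small $\lambda$. The value $w(s,s)$ is positive for $\delta=1/2$ and negative for $\delta$ near $0$. It is continuous in $\delta$ by Appendix A.1. We may thus choose $\delta<1/2$ with $w(s,s)=0$. Then $\delta\pi_0(s)\le E[N(s)]$, so $\delta=O(\lambda)$.

Conditioning on the number of service points in $(s,t]$ gives
$$e^{t-s}w(s,t)=\sum_{j\ge0}\frac{(t-s)^j}{j!}\sum_{n\ge0}\pi_{n+j}(s)\,u(n+1,t).$$
The terms with $j\ge1$ sum to at most $e^{t-s}\delta E[N(s)]=O(\lambda^2)$. Subtracting $w(s,s)=0$ from the term $j=0$, we find
$$e^{t-s}w(s,t)\le-\pi_1(s)(1-\delta)\big(g(t)-g(s)\big)+O(\lambda^2).$$
This is negative for small $\lambda$. Equality in (3.3) then gives $B_s(t)>0=\max\{0,B_s(\infty)\}$.

The functions $\bar F$ and $u(m,\cdot)$ are right-continuous. The distribution $\pi(s)$ is uniformly Lipschitz in $s$, and it is continuous in $\nu$ by Appendix A.1. Hence the deviation remains strictly profitable on an interval of ages, for all $\nu$ near $\nu^\circ$. Finally, $\nu^\circ$ is the stationary distribution of the observable mode. For large $Y$, every $\nu_i$ is thus near $\nu^\circ$, whatever the history. This proves (i).

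*Part (ii).* Let $\beta=E[X]$, and consider the function
$$\mu\longmapsto\big(1-E[e^{-\mu X}]\big)\frac{1+\beta\mu}{\beta\mu}.$$
It tends to $1$ both as $\mu\to0$ and as $\mu\to\infty$, and it is identically $1$ only when $F$ is exponential. For any other $F$, its derivative is therefore negative at some $\mu$. Rescale time so that this $\mu$ equals $1$, and put $L_0=E[e^{-X}]$ and $L_1=E[Xe^{-X}]$. With $\beta$ in the new units, the negativity of the derivative reads
$$(1+\beta)L_1<1-L_0.\tag{5.1}$$

Suppose that no uninformed customer joins, and let $\alpha$ be the probability that an unobservable period starts with a busy server. This probability does not depend on $\delta$. Comparison with the permanently observable system gives $0<\alpha\le\lambda/(1+\lambda)$. At age $s$, the server is busy with probability $\alpha e^{-s}$. Since $U(1;x)=\delta$ and $U(2;x)=-(1-\delta)(1-e^{-x})$, formula (2.2) gives
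$$\beta\bar B(\infty)=\delta(\beta-\alpha L_1)-\alpha(1-L_0-L_1).$$

Now consider a small patience $z$. A customer who finds the server idle expects $\delta$ if the disclosure comes within time $z$, and $\delta(1-e^{-z})$ otherwise. A customer who finds it busy expects $O(z)$ in the first case and $-z+O(z^2)$ in the second. Therefore
$$\beta\bar B'(0+)=\delta\beta-(1+\delta)\alpha(1-L_0)+\delta(1-\alpha L_0)=\delta(\beta+1-\alpha)-\alpha(1-L_0).$$
It follows that $\bar B(\infty)<0<\bar B'(0+)$ whenever
$$\frac{1-L_0}{\beta+1-\alpha}<\frac\delta\alpha<\frac{1-L_0-L_1}{\beta-\alpha L_1}.$$
By (5.1), such a $\delta\in(0,1)$ exists when $\lambda$, and hence $\alpha$, is small. For this $\delta$, Theorem 4.2(i) shows that the restricted equilibrium is $q=0$. Yet joining with a small patience has a positive net benefit. ∎

As an example, take $\lambda=\mu=C=1$ and $R=1.049$, with no fees or refund, and let both periods have length $10$. Then $|\alpha-1/2|<10^{-8}$, and the formulas above give $\bar B(\infty)\approx-0.00098$ and $\bar B'(0+)\approx0.00145$. An untimed customer who waits without seeing a disclosure becomes more likely to have arrived early in the period, when the server was more often busy. For timed customers in the same system, Corollary 4.1 rules out blind reneging.

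Table 1 collects the results.

| | Timed customers | Untimed customers |
|---|---|---|
| Restricted game: unique equilibrium | general lengths | general lengths |
| Full game: unique equilibrium | IFR, including constant | exponential |
| Blind reneging profitable for some parameters | every non-IFR distribution | every non-exponential distribution |

*Table 1: Conditions on the unobservable periods, under the remaining assumptions of Theorems 4.1, 4.2 and 5.1.*

## 6 Summary and conclusions

We extended the equilibrium theorem of [5] to general period lengths, time-dependent strategies and reneging at any time. For constant periods, the restricted game has a unique equilibrium whether or not customers know the time. If they do know it, this equilibrium is also the only one in the full game, and the system approaches it from any initial state. We also determined exactly which distributions of i.i.d. unobservable periods exclude blind reneging for all parameter values.

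Some questions remain open. For untimed customers and non-exponential unobservable periods, we proved existence in the full game but not uniqueness. For timed customers and non-IFR forecasts, we proved neither in the full game. A further case is that of customers who know the age of the current period but not the random lengths of the earlier ones.

## Appendix A: Existence of equilibria

### A.1 The local equilibrium of the restricted game

For $k\ge1$, consider the forward equations of the queue, started from $\nu$, with the feedback rule
$$q^k(s)=\min\{1,\,kH^k(s)^+\},\qquad H^k(s)=\sum_n\pi_n^k(s)\,u(n+1,s)-\kappa.$$
On compact subsets of $[0,\bar x)$, the right side of these equations is measurable in $s$ and uniformly Lipschitz on bounded subsets of $\ell^1$. Picard iteration gives a unique local solution. This solution is the distribution of the queue with arrival rate $\lambda q^k$. It thus remains a probability vector and extends to all of $[0,\bar x)$.

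Along a subsequence, $q^k$ converges weak-* in $L^\infty$ to some $q$ with values in $[0,1]$. Then $\Lambda^k\to\Lambda$ locally uniformly. Realize all the joining processes as $\Pi(\Lambda^k(\cdot))$ for one Poisson process $\Pi$, and fix an age $s$. Almost surely, the joining times up to age $s$ converge, and their limits differ from $s$ and from all service points. Hence $\pi^k(s)\to\pi(s)$ in total variation, and $H^k(s)\to H(s)$.

If $H(s)>0$, then $q^k(s)=1$ for large $k$. If $H(s)<0$, then $q^k(s)=0$ for large $k$. So $q$ satisfies (4.1), which proves existence.

By the uniqueness in Proposition 4.2, the whole sequences $\Lambda^k$ and $\pi^k$ converge. Since the Picard iterates are Borel functions of $(\nu,F,s)$, so are $\Lambda(s)$ and $\pi(s)$.

The same limiting argument applies to a sequence of exact local equilibria with $(\nu^k,v^k)\to(\nu,v)$ and fixed $F$, $\lambda$, $\kappa$ and $n_s$, because $u$ is 1-Lipschitz in $v$. By uniqueness again, $\pi(s)$ is continuous in $(\nu,v)$.

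### A.2 The full game with untimed customers

Let the action space be the compact set $\mathcal A=\{\text{balk}\}\cup[0,\infty]$, in which balking is an isolated point. Strategies are probability measures on $\mathcal A$, with the weak topology.

We first show that $\bar B(z)$ is jointly continuous in $z$ and the strategy of the others. Take a convergent sequence of strategies and $z_k\to z$. By Skorokhod's representation, we may assume that the action of each arrival converges almost surely, independently across arrivals. Only the finitely many arrivals since the last event of the type in (O2) affect cycle $0$.

Almost surely, no limiting deadline coincides with a service point or a disclosure. For almost every joining age $s$, this also holds for the deadline $s+z$ of the tagged customer. For large $k$, the same customers are therefore present at each service point and disclosure as in the limit. Hence the gross payoff of the tagged customer converges. Its absolute value is at most $v+X_0$, so dominated convergence applies in (2.2).

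The best-response correspondence thus has a closed graph and non-empty convex values. By the theorem of Glicksberg [7], such a correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point. This fixed point can use patience $0$ only if $\kappa=0$. In that case, replacing patience $0$ by balking changes no payoff. We obtain an equilibrium of the full game. ∎
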